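# A Trust-Region Gauss-Newton Method to Solve Separable Nonlinear Least Squares Problems without a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse a trust-region Gauss-Newton method with regularized variable projection and finite differences, assuming nothing about the rank of the model matrix or the size of the linear parameters. The model functions are taken to be bounded, with bounded Lipschitz derivatives, near a level set. The gradient of the full problem tends to zero along a subsequence selected by the algorithm, and every accumulation point at which the rank is locally constant is stationary for the reduced problem. With one scaling of the trust region, gradient norm $\tau$ is reached in $O(\tau^{-2}/\max(\sigma,\tau))$ iterations, where $\sigma\in[0,1]$ is any lower bound for the positive singular values. No algorithm, even a randomized one, has a dimension-independent bound of smaller order. With a second scaling, the whole sequence of nonlinear parameters converges if the model is analytic near a compact set containing the level set.

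**Key words:** separable least squares, variable projection, rank deficiency, trust-region Gauss-Newton method, global convergence, evaluation complexity

**AMS Subject Classifications:** 65K05, 65F20, 90C60

## 1 Introduction

Many fitting models, such as sums of exponentials or of Gaussian peaks, depend linearly on parameters $a\in\mathbb R^l$ and nonlinearly on parameters $x\in\mathbb R^n$. Their estimation leads to

$$\min_{a,x} r_1(a,x),\qquad r_1(a,x):=\tfrac12\|z(x)-\Phi(x)a\|^2, \tag{1}$$

with $z(x)\in\mathbb R^m$ and $\Phi(x)\in\mathbb R^{m\times l}$. We use Euclidean norms and the induced operator norms. The variable projection method of Golub and Pereyra [11] eliminates $a$ and minimizes

$$r_2(x):=\tfrac12\|(I-\Phi(x)\Phi(x)^+)z(x)\|^2. \tag{2}$$

Kaufman [13] simplified the Jacobian, and Ruhe and Wedin [17] determined the local rates. This theory assumes that $\Phi$ has locally constant rank. Where the rank drops, for instance where two exponents meet, $r_2$ can be discontinuous and the optimal coefficients can be unbounded.

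Böckmann [2] combined a Tikhonov parameter $\varepsilon$ and a difference increment $h$ in one trust-region method. Her Theorem 4.1 concerns a family of residuals $F(x,\varepsilon)$ with a compact level set, a norm monotone in $\varepsilon$, and Lipschitz estimates that hold uniformly down to $\varepsilon=0$. For an infinite run with $\varepsilon_k,h^k\to0$, it shows that the gradient of $\frac12\|F(\cdot,0)\|^2$ tends to zero. Its application to (1) again needs constant rank. It gives neither a bound on the work nor convergence of the iterates.

Español and Jeronimo [10] and Comerso Salzer, Español and Jeronimo [8] proved local convergence of variable projection with a fixed Tikhonov term. Chen et al. [6] compared Jacobian approximations locally. The global analysis of Zangrando et al. [23] assumes a Lipschitz continuous reduced gradient. For general least squares problems, bounds of order $\tau^{-2}$ were obtained by Ueda and Yamashita [20] and, without derivatives, by Cartis and Roberts [4]. Yudin and Gasnikov [22] gave matching lower bounds for Gauss-Newton methods. These bounds require a Lipschitz Jacobian, whereas in (1) the Lipschitz constant grows with $\|a\|$.

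Convergence of descent iterates for analytic functions is due to Absil, Mahony and Andrews [1]. McClatchey [15] extended it, under an additional condition on the iterates, to singularities of bounded rational functions. Tao [19] treated splitting methods with vanishing smoothing.

We modify Böckmann's algorithm and remove the rank condition from her theorem. To our knowledge, Theorem 4.1 below is the first global convergence theorem for variable projection on the unregularized problem (1) that permits arbitrary changes of rank and unbounded coefficients. Under the smoothness hypotheses of Assumption 3.1, one version of the method needs $O(\tau^{-3})$ iterations to reach $\|\nabla r_1\|\le\tau$. It needs $O(\sigma^{-1}\tau^{-2})$ if the positive singular values are at least $\sigma\in[\tau,1]$, and it does not have to know $\sigma$. Theorem 5.1 shows that both orders are optimal in high dimension. A second version produces a convergent sequence $\{x^k\}$ when the model is analytic near a compact set containing the level set.

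## 2 Regularized Variable Projection with Varying Rank

Let $D_x\subset\mathbb R^n$ be open and $0<\varepsilon_0\le1$. We allow $z$ to be known only through approximations $z(x,\varepsilon)$, $0\le\varepsilon\le\varepsilon_0$, with $z(x,0)=z(x)$. The case $l=0$ is then the abstract setting of [2], with $F=z$. For an ordinary separable problem, $z$ does not depend on $\varepsilon$. Throughout, $z(\cdot,\varepsilon)$ and $\Phi$ are continuously differentiable on $D_x$, and $D$ denotes differentiation in $x$.

For $\varepsilon>0$ put

$$H(a,x,\varepsilon):=z(x,\varepsilon)-\Phi(x)a,\qquad r(a,x,\varepsilon):=\tfrac12\|H(a,x,\varepsilon)\|^2+\tfrac\varepsilon2\|a\|^2,$$

$$a(x,\varepsilon):=(\varepsilon I+\Phi(x)^T\Phi(x))^{-1}\Phi(x)^Tz(x,\varepsilon),\qquad f(x,\varepsilon):=r(a(x,\varepsilon),x,\varepsilon).$$

Unlike [2], we keep the penalty term in $f$. Since $a(x,\varepsilon)$ minimizes $r(\cdot,x,\varepsilon)$, we have $0\le f\le\frac12\|z\|^2$, and the gradient of $f$ in $x$ is

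$$df(x,\varepsilon)=DH(a,x,\varepsilon)^TH(a,x,\varepsilon)\quad\text{at } a=a(x,\varepsilon). \tag{3}$$

If all positive singular values of $\Phi(x)$ are at least $\sigma\ge0$, the singular value decomposition gives

$$\|a(x,\varepsilon)\|\le\frac{\|z(x,\varepsilon)\|}{\max(\sigma,\sqrt\varepsilon)}. \tag{4}$$

Without a rank condition, no method can guarantee $\nabla r_2(x^k)\to0$.

**Example 2.1** Let $n=l=1$, $v=1+|x|$, $\Phi(x)=(x^2,x^2v,0)^T$ and $z(x)=(1,0,x)^T$. The data are twice continuously differentiable and the level sets of $r_2$ are bounded. For $x\ne0$,

$$r_2(x)=\frac{v^2}{2(1+v^2)}+\frac{x^2}2,\qquad |r_2'(x)|=\frac{v}{(1+v^2)^2}+|x|\ge\frac2{25}.$$

At $x=0$ the function $r_2$ is discontinuous. The infimum $1/4$ of $r_1$ is approached only as $x\to0$ and $a\to\infty$.

We therefore measure stationarity in the original problem, with a weight of the kind introduced by Cerami [5].

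**Definition 2.1** *Let*

$$\chi(a,x):=(1+\|a\|)\,\|\nabla_ar_1(a,x)\|+\|\nabla_xr_1(a,x)\|.$$

*A point $x^*\in D_x$ is called asymptotically stationary if there are pairs $(a_j,x_j)$ with $x_j\to x^*$ and $\chi(a_j,x_j)\to0$.*

Where the classical theory applies, this is the usual notion.

**Lemma 2.1** *Let $\Phi$ have constant rank near $x^*$. Then $x^*$ is asymptotically stationary if and only if $\nabla r_2(x^*)=0$.*

**Proof:** Near $x^*$ the pseudoinverse is continuously differentiable [11]. Put $P=\Phi\Phi^+$ and $G=(I-P)z$. The chain rule gives

$$\nabla r_2^Ts=G^T(Dz\,s-D\Phi[s]\Phi^+z).$$

Thus $\chi(\Phi^+z,x^*)=\|\nabla r_2(x^*)\|$, which proves sufficiency.

For necessity take $(a_j,x_j)$ as in the definition and evaluate all matrices at $x_j$. Let $H_j=z-\Phi a_j=G+PH_j$. Since $PH_j=-(\Phi^+)^T\nabla_ar_1$, we have $(1+\|a_j\|)\|PH_j\|\to0$. Moreover

$$a_j=\Phi^+z-\Phi^+PH_j+(I-\Phi^+\Phi)a_j.$$

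Differentiating $\Phi(I-\Phi^+\Phi)=0$ and using $G^T\Phi=0$ shows that $G^TD\Phi[s](I-\Phi^+\Phi)=0$. Hence, uniformly for $\|s\|=1$,

$$\nabla_xr_1(a_j,x_j)^Ts=(G+PH_j)^T(Dz\,s-D\Phi[s]a_j)=\nabla r_2(x_j)^Ts+o(1).$$

Letting $j\to\infty$ completes the proof. □

## 3 Preliminaries

Fix a starting point $x^0$ and a maximal radius $\Delta_0\in(0,1]$. As in [2], $f$ is called *parameter monotone* if it is nondecreasing in $\varepsilon$. This is automatic when $z$ does not depend on $\varepsilon$.

**Assumption 3.1** *There are a set $W\subset D_x$ and a constant $L\ge1$ with the following properties.*

i) *Either $W=\mathbb R^n$, or $f$ is parameter monotone and $W$ contains the level set*
$$\{x\in D_x: f(x,\varepsilon)\le f(x^0,\varepsilon_0)\text{ for some }\varepsilon\in(0,\varepsilon_0]\}.$$

ii) *Every closed ball of radius $\Delta_0$ with centre in $W$ lies in $D_x$. On each such ball and for each $\varepsilon\in[0,\varepsilon_0]$, the maps $z,Dz,\Phi,D\Phi$ are bounded by $L$, and $Dz,D\Phi$ are $L$-Lipschitz in $x$.*

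iii) *On these balls, $\|z(x,\varepsilon)-z(x,0)\|\le L\varepsilon$ and $\|Dz(x,\varepsilon)-Dz(x,0)\|\le L\varepsilon$.*

Let $W'$ be the union of the balls. On each of them $DH(a,\cdot,\varepsilon)$ is bounded by $L(1+\|a\|)$ and is Lipschitz with the same constant.

**Lemma 3.1** *Let Assumption 3.1 hold, and let $x\in W'$, $0<\varepsilon\le\varepsilon_0$ and $u=1+\|a\|$. If $\|H(a,x,\varepsilon)\|\le3L$, then*

$$\|\nabla_ar_1-\nabla_ar\|\le L^2\varepsilon u,\qquad\|\nabla_xr_1-\nabla_xr\|\le4L^2\varepsilon u. \tag{5}$$

*If $a=a(x,\varepsilon)$ and $0<\beta<1$, then*

$$\chi(a,x)\le\|df(x,\varepsilon)\|+5L^2\varepsilon u^2, \tag{6}$$

$$f(x,\beta\varepsilon)\le f(x,\varepsilon)-\tfrac12(1-\beta)\varepsilon\|a\|^2+4L^2\varepsilon. \tag{7}$$

**Proof:** Write $H_\varepsilon=H(a,x,\varepsilon)$. The two differences in (5) are

$$\Phi^T(H_\varepsilon-H_0)-\varepsilon a\qquad\text{and}\qquad DH_0^T(H_0-H_\varepsilon)+(DH_0-DH_\varepsilon)^TH_\varepsilon,$$

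so (5) follows from ii) and iii). For $a=a(x,\varepsilon)$ we have $\|H_\varepsilon\|\le L$ and $\nabla_ar=0$, which gives (6). Finally $\|H_{\beta\varepsilon}\|\le\|H_\varepsilon\|+2L\varepsilon$. Inserting this in $f(x,\beta\varepsilon)\le r(a,x,\beta\varepsilon)$ and using $\varepsilon\le1$ gives (7). □

For analytic models we need a Łojasiewicz inequality that remains valid as $\varepsilon\to0$. Put

$$M(x,\varepsilon):=\|df(x,\varepsilon)\|+\sqrt\varepsilon\,(1+\|a(x,\varepsilon)\|).$$

We use three standard facts about the structure $\mathbb R_{\rm an}$ generated by analytic functions restricted to compact boxes [9]. Definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable selection. A definable function of one variable has a convergent Puiseux expansion at $0^+$. The argument along a curve of nearly minimal slope follows Kurdyka [14].

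**Lemma 3.2** *Let $W$ be compact, and let $\Phi$ and $z$ be real analytic near $W$ and $W\times[0,\varepsilon_0]$, respectively. For every $f^*\in\mathbb R$ there are $\theta\in[\frac12,1)$ and $C,t_0>0$ such that*

$$|f(x,\varepsilon)-f^*|^\theta\le C\,M(x,\varepsilon) \tag{8}$$

*for all $(x,\varepsilon)\in W\times(0,\varepsilon_0]$ with $|f(x,\varepsilon)-f^*|\le t_0$.*

**Proof:** Cover $W$ by a finite union $X$ of closed balls near which the data are analytic. Then $f$ and $M$ are definable on $X\times(0,\varepsilon_0]$. On this set $\partial_\varepsilon f=\frac12\|a(x,\varepsilon)\|^2+H^T\partial_\varepsilon z$, and the last term is bounded. Hence $\varepsilon|\partial_\varepsilon f|\le C_1M^2$.

If $|f-f^*|$ does not take arbitrarily small positive values, there is nothing to prove. Otherwise it takes every small value $t>0$. Let $\phi(t)$ be the infimum of $M$ over $\{|f-f^*|=t\}$. Select a definable curve $(x(t),\varepsilon(t))$ on which $|f-f^*|=t$ and $M\le\phi(t)+t$.

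The curve is bounded and $\varepsilon(t)>0$. Termwise differentiation of its Puiseux expansions therefore gives $\|x'(t)\|=O(t^{-\theta})$ for some $\theta\in[\frac12,1)$, and $|\varepsilon'(t)|=O(\varepsilon(t)/t)$. For small $t$, differentiating $f$ along the curve yields

$$1\le\|df\|\,\|x'\|+|\partial_\varepsilon f|\,|\varepsilon'|\le C_2\,(Mt^{-\theta}+M^2t^{-1}).$$

Since $\theta\ge\frac12$, it follows that $M\ge C_3t^\theta$ on the curve, with $C_3>0$. Thus $\phi(t)\ge C_3t^\theta-t\ge\frac12C_3t^\theta$ for small $t$, which is (8). □

## 4 Algorithm: Statement and Convergence

Assumption 3.1 is in force throughout this section. The letter $K$ stands for positive constants depending only on $L$ and on the parameters $p,\Delta_0,\eta,\gamma_1,\gamma_2$ of the algorithm. In particular they do not depend on $l,m,n$ or on singular values.

Fix $p\in\{1,2\}$. Given $x\in W$, $0<\varepsilon\le\varepsilon_0$ and $0<\Delta\le\Delta_0$, set

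$$a=a(x,\varepsilon),\qquad u=1+\|a\|,\qquad w=u^p,\qquad\delta=\Delta/\sqrt w. \tag{9}$$

Let $A$ be a matrix with

$$\|A-DH(a,x,\varepsilon)\|\le Lu\delta. \tag{10}$$

Forward differences of $H(a,\cdot,\varepsilon)$ with nonzero increments $h_1,\dots,h_n$ satisfy (10) if $\|h\|\le\delta$, because the error in column $j$ is at most $Lu|h_j|/2$. The step $(c,s)$ is any solution of

$$\min\{\,m(c,s):\ \|c\|^2/w+w\|s\|^2\le\Delta^2\}, \tag{11}$$

$$m(c,s):=\tfrac12\|H(a,x,\varepsilon)-\Phi(x)c+As\|^2+\tfrac\varepsilon2\|a+c\|^2.$$

Thus large coefficients shorten the step in $x$ and lengthen the step in $a$ by the same factor. We have

$$\|s\|\le\delta\le1,\qquad\|c\|\le w\delta,\qquad\|c\|\,\|s\|\le\tfrac12\Delta^2,\qquad u\delta^2\le\Delta^2. \tag{12}$$

The last two inequalities make the model error independent of $\|a\|$. Define

$$\mathrm{ared}:=f(x,\varepsilon)-f(x+s,\varepsilon),\qquad\mathrm{pred}:=f(x,\varepsilon)-m(c,s)\ge0,\qquad\rho:=\frac{\mathrm{ared}}{\max(\mathrm{pred},\Delta^2)}.$$

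**Lemma 4.1** *For both values of $p$,*

$$\mathrm{ared}\ge\mathrm{pred}-4L^2\Delta^2, \tag{13}$$

$$\|df(x,\varepsilon)\|\le\mathrm{pred}/\delta+3L^2u^2\delta. \tag{14}$$

**Proof:** We suppress the argument $\varepsilon$. Let $Y=H(a,x)-\Phi(x)c+As$. From $m(c,s)\le m(0,0)=f\le L^2/2$ we obtain $\|Y\|\le L$. The error $e:=H(a+c,x+s)-Y$ equals

$$[H(a,x+s)-H(a,x)-DH(a,x)s]+[DH(a,x)-A]s-[\Phi(x+s)-\Phi(x)]c.$$

By (10) and (12),

$$\|e\|\le\tfrac12Lu\delta^2+Lu\delta^2+\tfrac12L\Delta^2\le2L\Delta^2. \tag{15}$$

Therefore

$$f(x+s)\le r(a+c,x+s)=m(c,s)+Y^Te+\tfrac12\|e\|^2\le m(c,s)+4L^2\Delta^2,$$

which is (13).

Let $b=A^TH(a,x)$. By (3) and (10), $\|df-b\|\le L^2u\delta$ and $\|A\|\le2Lu$. If $b\neq0$, the feasible step $(0,-\delta b/\|b\|)$ shows that $\mathrm{pred}\ge\delta\|b\|-2L^2u^2\delta^2$. This also holds for $b=0$, and (14) follows. □

The Cauchy-type estimate (14) is too weak for the optimal evaluation bound. A better estimate holds at the end point of the Gauss-Newton step.

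**Lemma 4.2** *If $p=1$, then*

$$\|\nabla r_1(a+c,x+s)\|\le K\Big[\sqrt u\Big(\frac{\mathrm{pred}}\Delta+\Delta\Big)+u(\Delta^2+\varepsilon)\Big]. \tag{16}$$

**Proof:** The optimality conditions for (11) give $\lambda\ge0$, vanishing unless the constraint is active, with

$$\nabla_cm=-\Phi(x)^TY+\varepsilon(a+c)=-\lambda c/u,\qquad\nabla_sm=A^TY=-\lambda us.$$

By convexity, $\mathrm{pred}\ge-c^T\nabla_cm-s^T\nabla_sm=\lambda\Delta^2$.

Put $J=DH(a+c,x+s,\varepsilon)$. Since $\|c\|\le u\delta\le u$, we have $1+\|a+c\|\le2u$ and

$$\|J\|\le2Lu,\qquad\|J-A\|\le L\|c\|+Lu\|s\|+Lu\delta\le3Lu\delta.$$

At $(a+c,x+s,\varepsilon)$ the residual is $Y+e$, so

$$\nabla_ar=-\lambda c/u-[\Phi(x+s)-\Phi(x)]^TY-\Phi(x+s)^Te,$$

$$\nabla_xr=-\lambda us+(J-A)^TY+J^Te.$$

By (15),

$$\|\nabla_ar\|\le(\lambda+L^2)\delta+2L^2\Delta^2,\qquad\|\nabla_xr\|\le(\lambda+3L^2)u\delta+4L^2u\Delta^2.$$

Now use $\delta\le u\delta=\sqrt u\,\Delta$ and $\lambda\le\mathrm{pred}/\Delta^2$. As $\|Y+e\|\le3L$, inequality (5) applies and gives (16). □

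**Algorithm 4.1**

**step 0** Choose $x^0$, $p\in\{1,2\}$, $\Delta_0\in(0,1]$, $\eta\in(0,1)$ and $0<\gamma_1<1<\gamma_2$. Set $q:=4/(4-p)$, $\mu_0:=\Delta_0$ and $k:=0$.

**step 1** Set $\varepsilon_k:=\mu_k^q$. Compute $a^k,u_k,w_k,\delta_k$ from (9) at $(x^k,\varepsilon_k,\Delta_k)$.

**step 2** Compute $A_k$ satisfying (10), a solution $(c^k,s^k)$ of (11), and $\rho_k$.

**step 3** If $\rho_k\ge\eta$, the iteration is *successful*: set $x^{k+1}:=x^k+s^k$ and $\Delta_{k+1}:=\min(\gamma_2\Delta_k,\Delta_0)$. Otherwise set $x^{k+1}:=x^k$ and $\Delta_{k+1}:=\gamma_1\Delta_k$.

**step 4** If $\Delta_{k+1}<\mu_k$, the iteration is *refining*: set $\mu_{k+1}:=\gamma_1\mu_k$. Otherwise set $\mu_{k+1}:=\mu_k$.

**step 5** Set $k:=k+1$ and go to step 1.

Here $\varepsilon_0=\Delta_0^q$. The stopping test is omitted for the analysis. Let $\mathcal R$ be the set of refining indices. By induction $\mu_k\le\Delta_k$ for all $k$. Hence every refining iteration is unsuccessful, and

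$$\mu_k\le\Delta_k<\mu_k/\gamma_1\qquad(k\in\mathcal R). \tag{17}$$

Hong, Zach and Fitzgibbon [12] described variable projection as a joint step followed by a new solution for $a$, which is the form used here. Requiring a decrease of order $\Delta_k^2$ is customary in direct search [21]. A merit function containing $\Delta_k^2$, as in the next lemma, was used by Chen, Menickelly and Scheinberg [7].

**Lemma 4.3** *All iterates lie in $W$. There are $\kappa_1,\kappa_2>0$ such that $V_k:=f(x^k,\varepsilon_k)+\kappa_1\Delta_k^2+\kappa_2\varepsilon_k$ satisfies*

$$\mathrm{pred}_k+\Delta_k^2\le K(V_k-V_{k+1}). \tag{18}$$

*Moreover,*

$$\mathrm{pred}_k\le K\Delta_k^2\quad\text{at unsuccessful iterations}, \tag{19}$$

$$\sum_{k\ge0}\Delta_k^2+\sum_{k\in\mathcal R}\varepsilon_ku_k^2\le K. \tag{20}$$

**Proof:** If $W\ne\mathbb R^n$, parameter monotonicity and step 3 give

$$f(x^{k+1},\varepsilon_{k+1})\le f(x^{k+1},\varepsilon_k)\le f(x^k,\varepsilon_k).$$

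So $x^k\in W$ by induction. At an unsuccessful iteration, (13) gives $\mathrm{pred}_k-4L^2\Delta_k^2\le\eta(\mathrm{pred}_k+\Delta_k^2)$, which proves (19).

Put

$$\beta=\gamma_1^q,\qquad\kappa_1=\frac{\eta}{4(\gamma_2^2-1)},\qquad\kappa_2=\frac{4L^2+1}{1-\beta}.$$

At a successful iteration $f$ falls by at least $\frac\eta2(\mathrm{pred}_k+\Delta_k^2)$, while $\kappa_1\Delta^2$ rises by at most $\frac\eta4\Delta_k^2$.

At an unsuccessful iteration $\kappa_1\Delta^2$ falls by $\kappa_1(1-\gamma_1^2)\Delta_k^2$. The remaining part $f+\kappa_2\varepsilon$ is unchanged unless $k\in\mathcal R$. In that case, by (7), it falls by at least

$$\varepsilon_k+\tfrac12(1-\beta)\varepsilon_k\|a^k\|^2\ge\tfrac14(1-\beta)\varepsilon_ku_k^2.$$

Together with (19) this proves (18). Summing the decreases and using $0\le V_k\le V_0\le K$ gives (20). □

The second sum in (20) is a discrete counterpart of Struwe's monotonicity argument [18]. It takes the place of a bound on $a^k$.

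**Theorem 4.1** *Let Assumption 3.1 hold. Then Algorithm 4.1 is well defined, $\Delta_k\to0$, $\varepsilon_k\to0$, and $\mathcal R$ is infinite. Furthermore:*

i) *For both values of $p$,*
$$\lim_{k\in\mathcal R}\chi(a^k,x^k)=0.$$
*In particular $\nabla r_1(a^k,x^k)\to0$ along $\mathcal R$.*

ii) *For both values of $p$, every accumulation point of $\{x^k\}$ near which $\Phi$ has constant rank is a stationary point of $r_2$. If $W$ is compact and the rank is constant near each of its points, then $\nabla r_2(x^k)\to0$ along the whole sequence.*

iii) *Let $p=1$, and let $\sigma\in[0,1]$ be a lower bound for the positive singular values of $\Phi$ on $W$; the value $\sigma=0$ is always allowed. For each $\tau\in(0,1]$ there is $N\in\mathcal R$ with*
$$N+1\le\frac{K}{\tau^2\max(\sigma,\tau)} \tag{21}$$
*such that $\|\nabla r_1(a^k+c^k,x^k+s^k)\|\le\tau$ for all $k\in\mathcal R$ with $k\ge N$.*

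iv) *Let $p=2$. Then every accumulation point of $\{x^k\}$ is asymptotically stationary. If, in addition, $W$ is compact and the data are analytic as in Lemma 3.2, then*
$$\sum_k\|x^{k+1}-x^k\|<\infty,$$
*so $\{x^k\}$ converges to an asymptotically stationary point.*

**Proof:** By Lemma 4.3 all evaluations take place in $W'$, and $\Delta_k\to0$. Since $\mu_k\le\Delta_k$, also $\mu_k\to0$. Hence $\varepsilon_k\to0$ and $\mathcal R$ is infinite.

*Part i).* We have $\Delta_k^2/\delta_k=w_k\delta_k\le u_k^2\delta_k$. Thus (6), (14) and (19) give, at every unsuccessful iteration,

$$\chi(a^k,x^k)\le Ku_k^2(\delta_k+\varepsilon_k). \tag{22}$$

For $k\in\mathcal R$, relation (17) and the identity $2-p/2=2/q$ yield

$$u_k^2\delta_k=u_k^{2/q}\Delta_k\le\gamma_1^{-1}(\varepsilon_ku_k^2)^{1/q}.$$

By (20), $\varepsilon_ku_k^2\to0$ along $\mathcal R$. This proves i).

*Part ii).* For each $k$ let $k'\ge k$ be the first unsuccessful index. If $k$ is large, then $\Delta_{i+1}=\gamma_2\Delta_i$ for $k\le i<k'$, because $\Delta_i\to0$. Consequently

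$$\|x^{k'}-x^k\|\le\sum_{k\le i<k'}\Delta_i\le\frac{\Delta_{k'}}{\gamma_2-1}\to0.$$

So every accumulation point $x^*$ is a limit of iterates with unsuccessful indices.

If the rank is constant near $x^*$, the positive singular values are bounded away from zero in a neighbourhood of $x^*$. By (4), $u_k$ is bounded along this subsequence. Now (22) shows that $x^*$ is asymptotically stationary, and Lemma 2.1 gives $\nabla r_2(x^*)=0$. The second assertion follows from compactness and the continuity of $\nabla r_2$.

*Part iii).* Here $\varepsilon_k=\mu_k^{4/3}$, and (4) gives

$$u_k\le\frac{2L}{\max(\sigma,\mu_k^{2/3})}. \tag{23}$$

Let $k\in\mathcal R$. By (16), (17) and (19),

$$\|\nabla r_1(a^k+c^k,x^k+s^k)\|\le K(\sqrt{u_k}\,\mu_k+u_k\mu_k^{4/3}).$$

The second term in the bracket is the first multiplied by $(u_k\mu_k^{2/3})^{1/2}\le\sqrt{2L}$. Using (23) again, we obtain a constant $K_0\ge1$ with

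$$\|\nabla r_1(a^k+c^k,x^k+s^k)\|\le\frac{K_0\,\mu_k}{\max(\sigma,\mu_k^{2/3})^{1/2}}. \tag{24}$$

Put $\mu^*=K_0^{-3/2}\tau\max(\sigma,\tau)^{1/2}\le1$ and suppose that $\mu_k\le\mu^*$. If $\sigma\ge\tau$, the right side of (24) is at most $K_0\mu^*/\sqrt\sigma\le\tau$. If $\sigma<\tau$, it is at most $K_0(\mu^*)^{2/3}=\tau$.

Let $N$ be the first refining index with $\mu_N\le\mu^*$. Along $\mathcal R$ the values of $\mu_k$ are $\Delta_0,\gamma_1\Delta_0,\gamma_1^2\Delta_0,\dots$, so $\mu_N\ge\gamma_1\Delta_0\mu^*$. For $k\le N$ we have $\Delta_k\ge\mu_k\ge\mu_N$. Thus (20) gives $(N+1)\mu_N^2\le K$, which is (21).

*Part iv).* Here $\delta_k=\Delta_k/u_k$ and $\sqrt{\varepsilon_k}\le\Delta_k$. Hence $\sqrt{\varepsilon_k}\,u_k\le\Delta_k^2/\delta_k=u_k^2\delta_k$. Writing $M_k=M(x^k,\varepsilon_k)$, we obtain from (14) and (18)

$$(M_k+\Delta_k)\,\delta_k\le K(V_k-V_{k+1}). \tag{25}$$

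Suppose that an accumulation point $x^*$ is not asymptotically stationary. Then $\chi$ has a positive lower bound on $\mathbb R^l\times B$, where $B$ is a ball of some radius $2d$ about $x^*$. By (6), $\chi(a^k,x^k)\le M_k+5L^2M_k^2$. So $M_k$ has a positive lower bound whenever $x^k\in B$, and (25) implies

$$\sum_{k:\,x^k\in B}\delta_k<\infty.$$

Choose $k_0$ with $\|x^{k_0}-x^*\|<d$ such that the part of this sum with $k\ge k_0$ is less than $d$. Since $\|x^{k+1}-x^k\|\le\delta_k$, induction gives $x^k\in B$ for all $k\ge k_0$. This contradicts i).

Now let the hypotheses of Lemma 3.2 hold. The sequence $V_k$ decreases strictly to a limit $f^*$, and $f(x^k,\varepsilon_k)\to f^*$. Put $E_k=V_k-f^*>0$. Then

$$E_k\le|f(x^k,\varepsilon_k)-f^*|+(\kappa_1+\kappa_2)\Delta_k^2.$$

By (8) and $\theta\ge\frac12$, we have $E_k^\theta\le C'(M_k+\Delta_k)$ for large $k$. We finish with the classical Łojasiewicz argument, cf. [1]. By (25) and the concavity of $t^{1-\theta}$,

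$$\delta_k\le KC'\,\frac{E_k-E_{k+1}}{E_k^\theta}\le\frac{KC'}{1-\theta}\big(E_k^{1-\theta}-E_{k+1}^{1-\theta}\big).$$

Thus $\sum\delta_k<\infty$, and the proof is complete. □

For compact $W$, part ii) recovers the stationarity conclusion of [2, Theorem 4.1], both for constant rank and in the abstract case $l=0$. It does so for the modified algorithm, which prescribes $\varepsilon_k$ and a bound on $\|h^k\|$, whereas [2] leaves their rates of decay free. Our smoothness hypotheses are imposed on a neighbourhood of the level set, so that they cover all trial points.

## 5 Optimality of the Evaluation Bound

Consider any algorithm that chooses points $x^{(1)},x^{(2)},\dots$, each a measurable function of a random seed and of the values and all derivatives of $z$ and $\Phi$ at the earlier points. A final output counts as one of these points.

We use the following results of Carmon, Duchi, Hinder and Sidford [3, Lemmas 1–4]. There is an absolute constant $\ell$ such that, for each integer $T\ge1$, their chain function $g=\bar f_T\in C^\infty(\mathbb R^T)$ has these properties.

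(a) $|g|\le12T$, $\|\nabla g\|\le23\sqrt T$, and $\nabla g$ is $\ell$-Lipschitz. The first bound holds because $g$ is a sum of $T$ terms, each of modulus at most $e\sqrt{2\pi e}<12$.

(b) If $|y_T|<1$, there is an index $j$ with $|y_j|<1$ and $|\partial_jg(y)|>1$.

(c) Let $R_0\ge\sqrt T$, let $n$ be sufficiently large in terms of $T$ and $R_0$, and let $U$ be a uniformly distributed $n\times T$ matrix with orthonormal columns. Suppose a randomized algorithm sees all derivatives of $\xi\mapsto g(U^T\xi)$ at its earlier queries and uses only points of norm at most $R_0$. Then, with probability at least $\frac12$, its first $T$ points satisfy $|(U^T\xi)_T|<\frac12$.

The idea is to place this chain in a column of small norm. The radial truncation and the quadratic term below are adapted from [3].

**Theorem 5.1** *There are absolute constants $L_*,c_*>0$ with the following property. Let $\sigma\in[0,1]$, $0<\tau\le10^{-2}$, and let $n$ be sufficiently large in terms of $\sigma$ and $\tau$. There is an integer*

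$$T\ge\frac{c_*}{\tau^2\max(\sigma,\tau)}$$

*such that, for every randomized algorithm, some $C^\infty$ problem (1) with $l=1$ and $m=n+2$ has these two properties.*

i) *Assumption 3.1 holds with $z$ independent of $\varepsilon$, $x^0=0$, $L=L_*$, any $\Delta_0\le1$, and $W$ the closed unit ball. The singular value of $\Phi$ is everywhere at least $\sigma$.*

ii) *With probability at least $\frac12$, $\|\nabla r_1(a,x^{(t)})\|>\tau$ for all $t\le T$ and all $a\in\mathbb R$.*

**Proof:** Put

$$c_0=10^{-4},\quad\omega=\max(\sigma,2\tau),\quad T=\Big\lfloor\frac{c_0}{\omega\tau^2}\Big\rfloor,\quad\nu=\sqrt{\frac{c_0\omega}T},\quad R=2+\frac2{\sqrt{c_0\omega}}.$$

Then $\omega\le1$, $T\ge1$ and $\nu/\omega\ge\tau$. The bound on $T$ holds with $c_*=c_0/4$.

Choose a smooth function $\psi$ with $\psi(t)=t$ for $t\le R$, $0\le\psi'\le1$ and $\psi\le2R$. The map $\pi(x)=\psi(\|x\|)x/\|x\|$ is the identity for $\|x\|\le R$, and it satisfies $\|\pi\|\le2R$ and $\|D\pi\|\le1$. For $U$ as in (c) define

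$$v(x)=2+\frac{g(U^T\pi(x)/\nu)}{12T},\qquad\Phi(x)=\omega\begin{pmatrix}1\\v(x)\\0_n\end{pmatrix},\qquad z(x)=\begin{pmatrix}1\\0\\x\end{pmatrix}.$$

By (a), $1\le v\le3$ and $\|\nabla v\|\le2/\sqrt{c_0\omega}=R-2$.

Since $f(x,\varepsilon)\ge\frac12\|x\|^2$ and $f(0,\varepsilon_0)\le\frac12$, the level set lies in the unit ball. On the ball of radius $2$ we have $\|z\|\le\sqrt5$, $\|\Phi\|\le\sqrt{10}$ and $\|D\Phi\|\le200$. There $Dz$ is constant of norm $1$, and $D\Phi$ has Lipschitz constant at most

$$\frac{\omega\ell}{12T\nu^2}=\frac{\ell}{12c_0}.$$

Also $\|\Phi(x)\|\ge\omega\ge\sigma$. This proves i) for every $U$.

With $\alpha=\omega a$,

$$\nabla_ar_1=\omega\big(\alpha(1+v^2)-1\big),\qquad\nabla_xr_1=\alpha^2v\,\nabla v+x.$$

Suppose that $\|\nabla r_1(a,x)\|\le\tau$. As $\tau\le\omega/2$, we have $\frac12\le\alpha(1+v^2)\le\frac32$, and therefore $\frac1{400}\le\alpha^2v\le1$. It follows that $\|x\|\le\tau+R-2<R$, so $\pi$ is the identity near $x$.

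Put $y=U^Tx/\nu$. If $|y_T|<1$, the index $j$ from (b) gives

$$|(U^T\nabla_xr_1)_j|>\frac1{4800\,T\nu}-\nu=\frac\nu\omega\Big(\frac1{0.48}-\omega\Big)>\tau,$$

a contradiction. Hence

$$\|\nabla r_1(a,x)\|\le\tau\quad\Longrightarrow\quad|(U^T\pi(x)/\nu)_T|\ge1. \tag{26}$$

All information about $z$ and $\Phi$ at $x$ can be computed from $x$ and the derivatives of $g(U^T\cdot)$ at $\pi(x)/\nu$. The points $\xi^{(t)}=\pi(x^{(t)})/\nu$ are therefore produced by an algorithm of the type in (c), with $R_0=2R/\nu\ge\sqrt T$. By (c) and (26), the event in ii) has probability at least $\frac12$ with respect to $U$ and the seed together. By averaging, it has probability at least $\frac12$ for some fixed $U$. □

Thus, for fixed $L\ge L_*$, the dimension-independent evaluation complexity of (1) has exact order $\tau^{-2}/\max(\sigma,\tau)$. Without a positive lower bound on the singular values it is $\tau^{-3}$.

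## 6 Implementation

Each value of $f$ requires one QR factorization of the matrix obtained by stacking $\Phi(x)$ on $\sqrt\varepsilon I$. No decision about numerical rank is made. Problem (11) is a diagonally scaled linear least squares problem on a ball, of the type treated by Moré [16]. When its constraint is inactive and $A$ is exact, eliminating $c$ gives Kaufman's step for the regularized problem. Neither $L$ nor $\sigma$ enters the computation when $A$ is exact or formed by forward differences.

With derivatives available, an iteration uses at most two evaluations of the data. This is the cost model in which Theorem 5.1 matches (21). With forward differences an iteration uses at most $n+2$ evaluations, and we do not claim that this additional factor is optimal.

The evaluation bound is proved for $p=1$, and convergence of the whole sequence for $p=2$. Whether one method can have both properties is left open, as are local rates and the numerical comparison of the two choices.
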